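# Optimal algorithms for private estimation of collision probability with limited communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many users are needed to estimate the collision probability of a distribution on $k$ symbols when each user sends $b$ bits under $\alpha$-local differential privacy. Suppose the collision probability is at most $c$, the permitted error is $\varepsilon$, and the failure probability is constant. Let $A=(e^\alpha-1)^2/e^\alpha$ and $D=\min\{A,2^b\}$. For every $\alpha>0$ and $b\ge1$ the answer is
$$\Theta\left(\frac{c^{3/2}}{\varepsilon^2}+\frac{c}{A\varepsilon^2}+\frac{\rho}{D\varepsilon^2}+\frac1{\sqrt D\,\varepsilon}\right),$$
where $\rho=c$ for non-interactive mechanisms and $\rho=\min\{c,\varepsilon^{2/3},\varepsilon\sqrt k\}$ for sequentially interactive ones. Two rounds attain the second rate. This improves the bound of Busa-Fekete and Syed at every privacy level. For large $\alpha$ the gain can be polynomial, even with one-bit messages. We also obtain a better private sequential test.

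## 1 INTRODUCTION

Two independent draws from a distribution $\mathbf p=(p_1,\dots,p_k)$ are equal with probability $C(\mathbf p)=\sum_xp_x^2$, the *collision probability*. This quantity is also known as the Simpson index and the second frequency moment, and it determines the Rényi entropy of order two.

Suppose that each of $n$ users holds one draw and does not trust the server. Busa-Fekete and Syed (2025) gave a non-interactive, one-bit, $(\alpha,\beta)$-locally differentially private mechanism that estimates $C(\mathbf p)$ with relative error $\eta$ and failure probability $\delta$ from
$$O\left(\Big(\frac{e^\alpha+1}{e^\alpha-1}\Big)^2\,\frac{\log\frac1\beta\,\log\frac1\delta}{C(\mathbf p)\,\eta^2}\right)\tag{1}$$
users. For additive error $\varepsilon$, small $\alpha$ and $\beta=0$, they proved the lower bound $\Omega(1/(\alpha^2\varepsilon^2))$.

That lower bound does not address the dependence on $C(\mathbf p)$, $\beta$ or $\delta$. Moreover, (1) stops improving once $\alpha$ exceeds a constant, although an unconstrained estimator pays only $1/\sqrt{C(\mathbf p)}$ in place of $1/C(\mathbf p)$. We determine how much of this gap is due to privacy, how much to short messages, and how much to the lack of interaction.

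### 1.1 Our contributions

For a bound $c$ on the collision probability and an additive error $\varepsilon$, define
$$A=\frac{(e^\alpha-1)^2}{e^\alpha},\qquad D=\min\{A,2^b\},\qquad \tau=\min\{c,\ \varepsilon^{2/3},\ \varepsilon\sqrt k\},$$
$$R(\rho)=\frac{c^{3/2}}{\varepsilon^2}+\frac{c}{A\varepsilon^2}+\frac{\rho}{D\varepsilon^2}+\frac1{\sqrt D\,\varepsilon}.$$
The quantity $A$ is of order $\alpha^2$ for $\alpha\le1$ and of order $e^\alpha$ for $\alpha\ge1$.

**Non-interactive estimation:** For constant $\delta$ the sample complexity is $\Theta(R(c))$. Our mechanism has $\beta=0$, removes the factor $\log\frac1\beta$ from (1), and keeps improving as $\alpha$ and $b$ grow. For $\alpha\le1$ we also find the optimal dependence on $\delta$ and, when message length is unrestricted, on $\beta$.

**Interactive estimation:** For constant $\delta$ the sample complexity is $\Theta(R(\tau))$. This is our main result. The upper bound uses a hash function whose resolution adapts to the distribution. The lower bound rests on an inequality for the Fisher information that an adaptive transcript carries about a parameter of the prior.

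**Sequential testing:** For $\alpha\le1$, we test $C(\mathbf p)=c_0$ against an unknown gap $\varepsilon$ with $O\big(\frac{\max\{c_0,\varepsilon\}}{\alpha^2\varepsilon^2}(\log\frac1\delta+\log\log\frac4\varepsilon)\big)$ users, again with $\beta=0$.

All proofs are in the Appendix.

## 2 RELATED WORK

Without constraints, $O(\log(1/\delta)/(\sqrt{C(\mathbf p)}\,\eta^2))$ samples suffice, and this is optimal in the worst case (Skórski, 2026). Butucea and Issartel (2021) began the study of power sums under local privacy. Bravo-Hermsdorff et al. (2022) combined hashing with randomized response and obtained $O(\log(1/\delta)/(\alpha^4\varepsilon^2))$ with one bit. Issartel (2026) proves general lower bounds for non-interactive mechanisms with $\alpha<1$, and recovers the worst-case order $1/(\alpha^2\varepsilon^2)$ for collision probability. We know of no earlier characterization for general $\alpha$ and $b$.

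The parameter $D$ is familiar from distribution estimation (Chen, Kairouz and Özgür, 2020). Acharya et al. (2022) showed that sequential interaction does not help with learning or uniformity testing, either under a bit constraint or under privacy with $\alpha\le1$. Butucea, Rohde and Steinberger (2023) showed that it does help with privately estimating the integral of a squared smooth density.

## 3 PRELIMINARIES

A channel $Q$ on $[k]$ is *admissible* if it has at most $2^b$ outputs and $Q(y\mid x)\le e^\alpha Q(y\mid x')$ for all $x,x',y$. In a *mechanism*, user $i$ holds an independent sample from $\mathbf p$ and sends one message $Y_i$ through an admissible channel. The mechanism is *non-interactive* if this channel depends only on public randomness. It is *interactive* if the channel may also depend on $Y_1,\dots,Y_{i-1}$. In both cases the transcript, including the public randomness, is $(\alpha,0)$-locally differentially private. As in Busa-Fekete and Syed (2025), messages from the server are not counted.

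In the **private estimation problem**, the output must satisfy $|\hat C-C(\mathbf p)|\le\varepsilon$ with probability at least $1-\delta$ whenever $C(\mathbf p)\le c$. Let $N_{\rm ni}$ and $N_{\rm int}$ be the least numbers of users for which this is possible without and with interaction. Unless stated otherwise,
$$4/k\le c\le1,\qquad 0<\varepsilon\le c/100,\qquad 0<\delta\le1/3.$$

In the **sequential testing problem**, users arrive one at a time and $c_0\in[0,1]$ is given. If $C(\mathbf p)=c_0$, the test may reject with probability at most $\delta$. Otherwise it should reject quickly, without being told the size of the gap.

Norms are Euclidean unless marked. The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide absolute constants, and $\kappa$ denotes a sufficiently large absolute constant that may differ between occurrences.

## 4 NON-INTERACTIVE ESTIMATION

Let
$$B=\min\{2^{b-1},\lfloor e^\alpha\rfloor\},\qquad \lambda=\frac{e^\alpha-1}{e^\alpha-1+2B}.$$
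To *report* a vector $z\in\{\pm e_1,\dots,\pm e_B\}$, a user sends $z$ with probability $\lambda$ and a uniformly random one of these $2B$ vectors otherwise. The server divides the message by $\lambda$ and calls the result $Z$.

We describe the estimator in the generality needed for Section 5. A *feature map* is a function $\phi:[k]\to\{\pm e_v:v\in V\}\subset\mathbb R^V$, where $V$ is finite. For $X\sim\mathbf p$ write
$$\mu=\mathbb E\,\phi(X),\qquad q_v=\Pr[\phi(X)=\pm e_v].$$
A *sketch* is a $B\times V$ matrix whose columns are independent and uniform on $\{\pm e_1,\dots,\pm e_B\}$ (Alon, Matias and Szegedy, 1999; Charikar, Chen and Farach-Colton, 2002).

> **Mechanism 1: Private estimation of $\|\mu-w\|^2$**
>
> **Parameters:** Feature map $\phi$, vector $w\in\mathbb R^V$, number of users $n$, number of groups $g$.
>
> 1. The server forms $g$ groups of $2m$ users, where $m=\lfloor n/(2g)\rfloor$, and sends an independent sketch $S_j$ to each group $j$.
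> 2. A user in group $j$ with sample $x$ reports $S_j\phi(x)$.
> 3. The server averages $Z$ over each half of group $j$, obtaining $\bar Z_j$ and $\bar Z_j'$.
> 4. The server outputs $\frac1g\sum_j\langle\bar Z_j-S_jw,\ \bar Z_j'-S_jw\rangle$.

For relative error $\eta\in(0,1]$, take $\phi(x)=e_x$, $w=0$ and $g=\lceil\kappa/(B\eta^2)\rceil$. Divide the users among $\Theta(\log\frac1\delta)$ parallel runs, and let $\hat C$ be the median output. No knowledge of $C(\mathbf p)$ is used.

**Theorem 1.** *This mechanism is non-interactive and uses admissible channels. For every $\mathbf p$ and every $c\in(0,1]$, if*
$$n\ge\kappa\left(\frac1{\sqrt c\,\eta^2}+\frac1{Dc\,\eta^2}+\frac1{\sqrt D\,c\,\eta}\right)\log\frac1\delta,$$
*then $|\hat C-C(\mathbf p)|\le\eta\max\{c,C(\mathbf p)\}$ with probability at least $1-\delta$. In particular, $N_{\rm ni}\lesssim R(c)\log\frac1\delta$.*

### 4.1 Lower bound

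**Theorem 2.** *We have*
$$N_{\rm ni}\gtrsim\frac{c^{3/2}+c/D}{\varepsilon^2}\log\frac1\delta+\frac{\sqrt{\log(1/\delta)}}{\sqrt D\,\varepsilon},\qquad N_{\rm int}\gtrsim\frac{c^{3/2}+c/A}{\varepsilon^2}\log\frac1\delta+\frac{\sqrt{\log(1/\delta)}}{\sqrt D\,\varepsilon}.$$

So Theorem 1 is optimal for constant $\delta$. It is optimal for every $\delta$ when $\varepsilon\sqrt D\lesssim c$, which holds whenever $\alpha\le1$ or $b=1$. The hard distributions have $C(\mathbf p)=\Theta(c)$, so these conclusions also apply to relative error.

### 4.2 Approximate privacy

Under $(\alpha,\beta)$-local differential privacy, changing one sample may raise the probability of any set of transcripts from $t$ to at most $e^\alpha t+\beta$.

**Theorem 3.** *Let $\alpha\le1$ and $\beta\in[0,1]$. Among non-interactive $(\alpha,\beta)$-locally differentially private mechanisms with messages of any length, the optimal sample complexity is*
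$$\Theta\left(\frac{c\,\log(1/\delta)}{(\alpha^2+\beta/\sqrt c)\,\varepsilon^2}\right).$$

### 4.3 Comparison to previous work

With $c=C(\mathbf p)$ and $b=1$, Theorem 1 gives (1) without the factor $\log\frac1\beta$ and with a stronger privacy guarantee. For this special case it is enough to combine the groups of Busa-Fekete and Syed with randomized response on hash values, as used by Bravo-Hermsdorff et al. For larger $D$ the bound keeps decreasing. Once $D\ge1/C(\mathbf p)$ it equals the unconstrained rate, which is smaller than (1) by a factor of order $\log(1/\beta)/\sqrt{C(\mathbf p)}$.

## 5 INTERACTIVE ESTIMATION

For any $w$,
$$\|\mu\|^2=\|\mu-w\|^2+2\langle\mu,w\rangle-\|w\|^2.\tag{2}$$
If $w$ is close to $\mu$, Mechanism 1 estimates the first term cheaply. The second term is the mean of a scalar, so one bit per user is enough for it. On a large alphabet, however, learning $\mathbf p$ itself is too expensive. We need a feature map with few coordinates for which $\|\mu\|^2$ is still within $O(\varepsilon)$ of $C(\mathbf p)$.

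Ordinary hashing into $1/\tau$ cells is not accurate enough, because symbols of large probability collide too often. We therefore split the cells that look heavy, doubling the threshold at each level. The expected number of cells remains $O(1/\tau)$, and the collision error falls to $O(\tau^{3/2})$. This is the source of the value $\tau=\varepsilon^{2/3}$.

A *mean estimate* of a feature map from $m$ users is formed as follows. User $i$ receives an independent sketch $S_i$ and reports $S_i\phi(x_i)$. The server computes $\frac1m\sum_iS_i^\top Z_i$.

> **Mechanism 2: Two-round estimation of collision probability**
>
> **Parameters:** $k,c,\varepsilon$ with $\tau<c$. Put $H=\sqrt c+1/D$ and $n_0=\kappa\tau H/\varepsilon^2$.
>
> **Round 1.** If $\tau=\varepsilon\sqrt k$, let $\phi(x)=e_x$ and let $w$ be its mean estimate from $\lceil n_0\rceil$ users. Otherwise $\tau=\varepsilon^{2/3}$, and the server proceeds as follows.
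>
> 1. Let $J=\lceil\log_2(1/\tau)\rceil$. Independently give each symbol $x$ a uniform label in $[2^J]\times[8]^J$ and a uniform sign $\sigma(x)$. A *cell of level* $\ell$ is a string in $[2^J]\times[8]^\ell$. Let $v_\ell(x)$ be the level-$\ell$ prefix of the label of $x$.
> 2. For each $\ell=0,\dots,J$, use two new sets of $\lceil2^{-\ell/2}n_0\rceil$ users to form mean estimates $\hat q$ of $x\mapsto e_{v_\ell(x)}$ and $\hat\mu$ of $x\mapsto\sigma(x)e_{v_\ell(x)}$.
> 3. Declare all cells of level $0$ active. Split an active cell $v$ of level $\ell<J$ if $\hat q_v>2^\ell\tau$, making its eight extensions active. Let $V$ be the set of active cells that are not split.
> 4. Let $\phi(x)=\sigma(x)e_v$, where $v$ is the unique prefix in $V$ of the label of $x$. Let $w=(\hat\mu_v)_{v\in V}$.
>
> **Round 2.**
>
> 5. Run Mechanism 1 with $\phi$, $w$ and $g=\lceil\kappa\tau^2/(B\varepsilon^2)\rceil$ on $\Theta(n_0+1/(\sqrt D\varepsilon))$ new users. Call the output $\hat d$.
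> 6. Let $f(x)=\langle w,\phi(x)\rangle$, with positive and negative parts $f^\pm$. For each sign, use $\Theta((c^{3/2}+c/A)/\varepsilon^2)$ new users. Each draws a bit with mean $f^\pm(x)/\|w\|$, flips it with probability $1/(e^\alpha+1)$, and sends it. Debias and rescale the two averages, and let $\hat f$ be their difference. If $w=0$, let $\hat f=0$.
> 7. Output $\hat d+2\hat f-\|w\|^2$.

**Theorem 4.** *There is a two-round mechanism for the private estimation problem with $O(R(\tau)\log\frac1\delta)$ users.*

### 5.1 Lower bound

No number of rounds improves the term involving $\tau$.

**Theorem 5.** $N_{\rm int}\gtrsim\tau/(D\varepsilon^2)$.

Theorems 1, 2, 4 and 5 together give the characterization.

**Corollary 1.** *For $\delta=1/3$, every $\alpha>0$ and every $b\ge1$,*
$$N_{\rm ni}=\Theta(R(c))\qquad\text{and}\qquad N_{\rm int}=\Theta(R(\tau)).$$

### 5.2 Comparison to previous work

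Take $b=1$, $c=\varepsilon^{4/9}$, $k\ge\varepsilon^{-2/3}$ and $e^\alpha\ge c^{-1/2}$, with $\varepsilon$ small. When $C(\mathbf p)=c$, the bound (1) is of order $\varepsilon^{-14/9}\log\frac1\beta$. By Corollary 1, non-interactive mechanisms need $\Theta(\varepsilon^{-14/9})$ users, while interactive ones need $\Theta(\varepsilon^{-4/3})$. In contrast, interaction saves only a constant factor when $2^b\ge\min\{A,c^{-1/2}\}$.

Estimating a linear functional built from a first-round estimate is the approach of Butucea, Rohde and Steinberger (2023) and Butucea and Issartel (2021). Prefix trees with sketched frequency estimates are standard for private heavy hitters (Bassily et al., 2017). Our tree does not identify any symbol. It separates symbols only as far as the norm requires, which avoids logarithmic losses.

The closest precedent for Theorem 5 is in the work of Lee and Wadhwa (2026) on quantum purity estimation. They bound the Fisher information about the scale of a Gaussian vector under adaptive noisy linear queries, using the fact that the posterior stays Gaussian. Our prior must be bounded and our channels are arbitrary, so the posterior has no such form. We use integration by parts instead.

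## 6 SEQUENTIAL TESTING

We apply the standard doubling trick, which Busa-Fekete and Syed also consider. At stage $j=1,2,\dots$, let $\varepsilon_j=2^{-j}$ and $c_j=\max\{c_0,\varepsilon_j\}$. Run the estimator of Theorem 1 on new users, with $c=c_j$, $\eta=\varepsilon_j/(8c_j)$ and failure probability $\delta/(2j^2)$. Reject if the estimate differs from $c_0$ by more than $\varepsilon_j/2$.

**Theorem 6.** *This test uses admissible channels. If $C(\mathbf p)=c_0$, it rejects with probability at most $\delta$. If $\varepsilon=|C(\mathbf p)-c_0|>0$ and $\bar c=\max\{c_0,\varepsilon\}$, then with probability at least $1-\delta$ it rejects within*
$$O\left(\Big(\frac{\bar c^{3/2}}{\varepsilon^2}+\frac{\bar c}{D\varepsilon^2}+\frac1{\sqrt D\,\varepsilon}\Big)\Big(\log\frac1\delta+\log\log\frac4\varepsilon\Big)\right)$$
*users.*

For $\alpha\le1$, the bound stated by Busa-Fekete and Syed for their private sequential tester is $O\big(\frac1{\alpha^2\varepsilon^2}\log\log\frac1\varepsilon\,\log^2\frac1\beta\,\log\frac1\delta\big)$. Theorem 6 gains a factor $\bar c$, eliminates $\beta$, and replaces the product of the remaining logarithms by their sum.

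## 7 CONCLUSIONS AND FUTURE WORK

We have characterized the sample complexity of collision probability at constant confidence, for all privacy levels and message lengths, with and without sequential interaction. The exact dependence on $\delta$ remains open when the last term of $R$ dominates and, for interactive mechanisms, when the term involving $\tau$ dominates. We have not treated protocols in which a user speaks more than once.

# Appendix

## A Proof of Theorem 1

**Lemma 1.** *Reporting is an admissible channel, $\mathbb E[Z\mid z]=z$, and $D/2\le B\le3(D+1)$. If $z$ is random and $\omega_j=\Pr[z=\pm e_j]$, then $\mathbb E[ZZ^\top]$ is diagonal and $\mathbb E Z_j^2\lesssim\omega_j+1/D$.*

*Proof.* There are $2B\le2^b$ messages, and all likelihood ratios are at most $1+2B\lambda/(1-\lambda)=e^\alpha$. A uniform message has mean zero, so $Z$ is unbiased. It has a single nonzero coordinate, and
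$$\mathbb EZ_j^2=\frac{\omega_j}\lambda+\frac{1-\lambda}{\lambda^2B}.$$
If $\alpha\ge1$, then $\lambda\ge1/5$ and $e^\alpha/3\le A\le e^\alpha$, so $D/2\le B\le3D$. If $\alpha<1$, then $B\le2$, $D=A\le2\alpha^2$ and $\lambda\ge\alpha/6$, so $\lambda^{-2}\le72/D$. The claims follow in both cases. ∎

**Lemma 2.** *There are absolute constants $\kappa_1,\kappa_2$ with the following property. Suppose $\|\mu-w\|^2\le\rho\le200$, $\|q\|^2\le c'$ and $0<\varepsilon\le\min\{\rho,c',1\}$. Put $H'=\sqrt{c'}+1/D$. If*
$$g=\Big\lceil\frac{\kappa_1\rho^2}{B\varepsilon^2}\Big\rceil,\qquad n\ge\kappa_2\Big(\frac{\rho H'}{\varepsilon^2}+\frac1{\sqrt D\,\varepsilon}\Big),$$
*then the output of Mechanism 1 is within $\varepsilon$ of $\|\mu-w\|^2$ with probability at least $0.99$.*

*Proof.* We have $\rho H'/\varepsilon^2\ge1$ and $\rho^2/B\le400\rho H'$. Hence $g\le n/2$ when $\kappa_2$ is large relative to $\kappa_1$, and then $gm\ge n/4$.

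Let $r=\mu-w$ and consider one group, with sketch $S$. Let $h(v)$ be the row of the nonzero entry in column $v$, and let $\omega_j=\sum_{v:h(v)=j}q_v$. Given $S$, the two factors of the inner product are independent. Each has mean $Sr$ and, by Lemma 1, covariance
$$\Sigma\preceq\frac{\kappa}{m}\operatorname{diag}(\omega_j+1/D).$$
So the inner product has conditional mean $\|Sr\|^2$ and conditional variance $2(Sr)^\top\Sigma(Sr)+\operatorname{tr}\Sigma^2$.

Averaging first over the signs of $S$ and then over $h$ gives
$$\mathbb E\|Sr\|^2=\|r\|^2,\qquad \operatorname{Var}\|Sr\|^2=\frac2B\sum_{v\ne v'}r_v^2r_{v'}^2\le\frac{2\rho^2}B,$$
$$\mathbb E\sum_j\omega_j(Sr)_j^2=\sum_{v,v'}q_vr_{v'}^2\Pr[h(v)=h(v')]\le\Big(\sqrt{c'}+\frac1B\Big)\rho,\qquad \mathbb E\sum_j\omega_j^2\le c'+\frac1B.$$
The output is therefore unbiased. Since $B\ge D/2$, its variance is at most a constant times
$$\frac{\rho^2}{Bg}+\frac{\rho H'}n+\frac{g\,(c'+B/D^2)}{n^2}.$$
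Using $1\le B\le3(D+1)$,
$$g\,(c'+B/D^2)\le\kappa_1\rho^2H'^2/\varepsilon^2+3H'^2+3/D.$$
As $\rho\ge\varepsilon$, the variance is $O\big(\varepsilon^2(\kappa_1^{-1}+\kappa_2^{-1}+\kappa_1\kappa_2^{-2})\big)$. Choose $\kappa_1$ and then $\kappa_2$ large, and apply Chebyshev's inequality. ∎

To prove Theorem 1, note that $\mu=q=\mathbf p$. Apply Lemma 2 with $\rho=c'=\max\{c,C(\mathbf p)\}$ and error $\eta\rho$. Then $g=\lceil\kappa_1/(B\eta^2)\rceil$. The required number of users decreases with $\rho$, so the value at $\rho=c$ suffices. By Hoeffding's inequality, the median of $O(\log\frac1\delta)$ runs fails with probability at most $\delta$. Taking $\eta=\varepsilon/c$ gives the bound on $N_{\rm ni}$. ∎

## B Proof of Theorem 2

If two laws can be distinguished with both error probabilities at most $\delta\le1/3$, data processing shows that their KL divergence is at least
$$(1-2\delta)\log\frac{1-\delta}\delta\gtrsim\log\frac1\delta.\tag{3}$$

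**Lemma 3.**

*(a) Let $P_a=aP+(1-a)P'$, with $0<a\le1/2$ and $a\le a+\Delta\le1$. Then $\mathrm{KL}(P_{a+\Delta}\|P_a)\le2\Delta^2\min\{\chi^2(P\|P'),1/a\}$.*

*(b) If $e^{-\alpha}\le dP/dP'\le e^\alpha$, then $\chi^2(P\|P')\le A$.*

*(c) Let $Q$ be admissible, and let $\bar Q$ be the average of $Q_x=Q(\cdot\mid x)$ over a set of symbols. Then the average of $\chi^2(Q_x\|\bar Q)$ over that set is at most $D$.*

*Proof.* For (a), bound KL by $\chi^2(P_{a+\Delta}\|P_a)=\Delta^2\int(P-P')^2/P_a$. The first bound follows from $P_a\ge P'/2$. The second follows from $(P-P')^2/P_a\le P/a+P'/(1-a)$.

For (b), a variable with mean $1$ and values in $[e^{-\alpha},e^\alpha]$ has variance at most $(e^\alpha-1)(1-e^{-\alpha})=A$.

For (c), the bound $A$ follows from (b). Since $Q_x(y)^2\le Q_x(y)$, the average of $\sum_yQ_x(y)^2/\bar Q(y)$ is at most $2^b$. ∎

### B.1 One heavy symbol

Fix $x\in[k]$. Let $\mathbf p_{x,a}$ put weight $a$ on $x$ and weight $1-a$ on the uniform distribution. Then
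$$C(\mathbf p_{x,a})=\frac1k+a^2\Big(1-\frac1k\Big).$$
Take $a=\sqrt c/4$ and $\Delta=8\varepsilon/\sqrt c$. Since $a+\Delta\le\sqrt c/3$, the collision probabilities of $\mathbf p_{x,a}$ and $\mathbf p_{x,a+\Delta}$ are at most $c$. They differ by at least $\frac34\cdot2a\Delta=3\varepsilon$, so (3) applies to the two transcript laws.

Whatever the history, Lemma 3(a,b) shows that each user contributes at most $2\Delta^2\min\{A,4/\sqrt c\}$ to the divergence. The chain rule gives
$$n\gtrsim\frac{c^{3/2}+c/A}{\varepsilon^2}\log\frac1\delta.$$

In a non-interactive mechanism, the law of the channels does not depend on $x$. We may therefore average the divergence over $x$, a device also used by Issartel (2026). Lemma 3(c) then gives $2n\Delta^2D\gtrsim\log\frac1\delta$, that is, $n\gtrsim\frac{c}{D\varepsilon^2}\log\frac1\delta$.

### B.2 Paired perturbations

This subsection follows Acharya et al. (2022) and uses the family of Paninski (2008). We include the details because Appendix E needs them.

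Let $K$ be an integer and $\rho>0$, with
$$1/c\le K\le k/2,\qquad \gamma:=\sqrt{K\rho}\le1/2.\tag{4}$$
Name $2K$ of the symbols $(j,\pm)$. For $\theta\in[-1,1]^K$, let $\mathbf p_\theta(j,\pm)=(1\pm\gamma\theta_j)/(2K)$. Then
$$C(\mathbf p_\theta)=\frac1{2K}+\frac{\rho\|\theta\|^2}{2K}\le c.\tag{5}$$

Let $Q$ be admissible, with average $\bar Q$ over these symbols, and discard outputs with $\bar Q(y)=0$. The output law under $\mathbf p_\theta$ is $\bar Q(y)(1+\langle a_y,\theta\rangle)$, where
$$a_y(j)=\frac{\gamma\,\big(Q(y\mid j,+)-Q(y\mid j,-)\big)}{2K\bar Q(y)}.$$
These vectors satisfy
$$\|a_y\|_1\le\frac12,\qquad \sum_y\bar Q(y)\|a_y\|^2\le\rho D,\qquad \sum_y\bar Q(y)\langle a_y,\theta\rangle^2\le\rho\|\theta\|^2.\tag{6}$$
The first bound is the triangle inequality. The second sum is at most $\frac{\gamma^2}{2K^2}\sum_x\chi^2(Q_x\|\bar Q)$, so Lemma 3(c) applies. The third bound is data processing for $\chi^2(\mathbf p_\theta\|\mathbf p_0)=\rho\|\theta\|^2$.

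Fix the public randomness. All bounds below are uniform in it and can be averaged over it. Let $P_\theta$ be the law of $Y=(Y_1,\dots,Y_n)$, and put
$$T=n\rho D.$$

**Lemma 4.** *Suppose that, given $|\theta|=(|\theta_j|)_j$, the signs $\sigma_j$ of the coordinates of $\theta$ are independent and uniform. Then $I(\sigma;Y\mid|\theta|)\le4T$.*

*Proof.* Let $\theta^{(j)}$ be $\theta$ with coordinate $j$ negated. By the chain rule, the inequality $\mathrm{KL}\le\chi^2$ and the first two bounds in (6),
$$\sum_j\mathrm{KL}(P_\theta\|P_{\theta^{(j)}})\le8n\rho D.$$
Independence of the signs and convexity of KL give
$$I(\sigma;Y\mid|\theta|)\le\sum_jI(\sigma_j;Y\mid\sigma_{-j},|\theta|)\le\frac12\sum_j\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^{(j)}})\le4T.\qquad∎$$

Now take $K=\lceil1/c\rceil$ and $\rho=5\varepsilon$, which satisfy (4), and let $\theta$ be uniform on $\{\pm1\}^K$. By (5), an accurate estimator distinguishes the mixture $\mathbb EP_\theta$ from $P_0$.

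Under the mixture and given $Y_{<i}$, the sample of user $i$ has law $\mathbf p_{\bar\theta_i}$, where $\bar\theta_i=\mathbb E[\theta\mid Y_{<i}]$. Pinsker's inequality, independence of the coordinates and Lemma 4 give
$$\mathbb E\|\bar\theta_i\|^2\le2\sum_jI(\theta_j;Y)\le2I(\theta;Y)\le8T.$$
The chain rule and the last bound in (6) now give
$$\mathrm{KL}(\mathbb EP_\theta\|P_0)\le8n\rho T=200\,n^2\varepsilon^2D.$$
By (3), $n\gtrsim\sqrt{\log(1/\delta)}/(\sqrt D\varepsilon)$. Together with Section B.1, this proves Theorem 2. ∎

## C Proof of Theorem 3

For $\alpha\le1$, Theorem 1 uses $O(c\log(1/\delta)/(\alpha^2\varepsilon^2))$ users. If $\beta>0$, there is a second option: each user reveals their sample with probability $\beta$, which is $(0,\beta)$-private. The server simulates the estimator of Theorem 1 on the revealed samples, with parameters chosen so that $D\ge1/c$. This needs $O(c^{3/2}\log(1/\delta)/\varepsilon^2)$ samples. By a Chernoff bound, $O(1/\beta)$ times as many users supply them with probability $1-\delta/2$. The better of the two options gives the upper bound.

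For the lower bound we use the following consequence of the characterization by Kairouz, Oh and Viswanath (2015). Suppose $P(O)\le e^\alpha P'(O)+\beta$ and $P'(O)\le e^\alpha P(O)+\beta$ for all events $O$. Then there are probability laws with
$$P=(1-\beta)P_1+\beta P_2,\qquad P'=(1-\beta)P_1'+\beta P_2',\qquad e^{-\alpha}\le dP_1/dP_1'\le e^\alpha.$$

Consider the two distributions of Section B.1, and let $U$ be the public randomness. The messages are independent given $U$, so the divergence between the transcripts is the sum of the divergences between the laws of $(U,Y_i)$.

Let $P$ be the law of $(U,Y_i)$ when user $i$ holds $x$, and $P'$ its law when the user holds a uniform symbol. The decomposition applies to this pair. By joint convexity of KL and Lemma 3(a,b), user $i$ contributes at most $2\Delta^2(A+4\beta/\sqrt c)$. Since $A\le2\alpha^2$, the result follows from (3). ∎

## D Proof of Theorem 4

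If $\tau=c$, use Theorem 1. Assume from now on that $\tau<c$.

**Lemma 5.** *A mean estimate from $m$ users is unbiased for $\mu$, and its coordinate $v$ has variance $O((q_v+1/D)/m)$.*

*Proof.* Unbiasedness follows from $\mathbb E[S^\top S]=I$. In the notation of the proof of Lemma 2, $(S^\top Z)_v^2=Z_{h(v)}^2$ and $\mathbb E\,\omega_{h(v)}\le q_v+1/B$. Apply Lemma 1. ∎

**Lemma 6.** *Round 1 uses $O(n_0)$ users. With probability at least $0.97$, its output $(\phi,w)$ satisfies*
$$\|q\|^2\le200c,\qquad\|\mu-w\|^2\le200\tau,\qquad\big|\|\mu\|^2-C(\mathbf p)\big|\le40\varepsilon.\tag{7}$$

*Proof.* If $\tau=\varepsilon\sqrt k$, then $\mu=q=\mathbf p$. Lemma 5 gives $\mathbb E\|\mu-w\|^2\lesssim kH/n_0=\tau/\kappa$, and Markov's inequality finishes this case.

Now let $\tau=\varepsilon^{2/3}$, so that $n_0=\kappa H/\tau^2$. The number of users is $O(n_0+J+1)$, which is $O(n_0)$ because $H\ge\tau$. For a cell $v$ of any level, let $q_v$ be its mass and $\mu_v$ its signed mass.

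Let $\mathcal E$ be the event that the sum of $q_v^2$ over level $0$ is at most $200c$. It depends only on the labels. The sum has mean at most $C(\mathbf p)+2^{-J}\le2c$, so $\Pr[\mathcal E]\ge0.99$. Splitting cells cannot increase the sum of squared masses, so $\mathcal E$ implies the first bound in (7).

On $\mathcal E$, every cell has $q_v\le\sqrt{200c}$. Condition on labels in $\mathcal E$ and on the signs. For large $\kappa$, Lemma 5 gives, for every cell of level $\ell$,
$$\operatorname{Var}\hat q_v,\ \operatorname{Var}\hat\mu_v\ \le\ 2^{\ell/2}\tau^2/128.\tag{8}$$

*Number of cells.* Keep this conditioning, and let $L_\ell$ be the number of active cells at level $\ell$. At most $2/(2^\ell\tau)$ cells of that level have mass above $2^{\ell-1}\tau$. Any other cell passes the splitting threshold with probability at most $1/32$, by (8) and Chebyshev's inequality. Whether it is active depends only on users of earlier levels. Hence
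$$\mathbb EL_{\ell+1}\le\frac{16}{2^\ell\tau}+\frac14\,\mathbb EL_\ell.$$
Since $L_0\le2/\tau$, induction gives $\mathbb EL_\ell\le64/(2^\ell\tau)$.

*Error of $w$.* Under the same conditioning, the estimates $\hat\mu_v$ are independent of $V$. Therefore
$$\mathbb E\|\mu-w\|^2\le\sum_{\ell\ge0}\frac{64}{2^\ell\tau}\cdot\frac{2^{\ell/2}\tau^2}{128}\le2\tau.$$
So the probability that $\mathcal E$ holds and the second bound in (7) fails is at most $0.01$.

*Collisions.* Now drop the conditioning. Write $x\sim y$ if $x$ and $y$ lie in the same cell of $V$. Fix $x\ne y$ with $p_x\ge p_y>0$. They share a cell of level $\ell$ with probability $2^{-J}8^{-\ell}\le\tau8^{-\ell}$.

Given labels in $\mathcal E$ for which they do, we claim that this cell $v$ belongs to $V$ with probability at most $4^{\ell+1}\tau^2/p_x^2$. If $p_x<2^{\ell+1}\tau$, the bound exceeds $1$. Otherwise $\ell<J$, and $v\in V$ requires $\hat q_v\le2^\ell\tau\le q_v-p_x/2$. The claim then follows from (8). Summing over levels,
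$$\Pr[\mathcal E,\ x\sim y]\le\sum_{\ell\ge0}\tau8^{-\ell}\,\frac{4^{\ell+1}\tau^2}{p_x^2}=\frac{8\tau^3}{p_x^2}\le\frac{8\tau^3}{p_xp_y}.$$

We have $\|\mu\|^2-C(\mathbf p)=\sum_{x\ne y,\,x\sim y}\sigma(x)\sigma(y)p_xp_y$. The signs are independent of the labels and $V$ jointly, because splitting uses only the unsigned estimates. Thus
$$\mathbb E\big[\mathbf 1_{\mathcal E}(\|\mu\|^2-C(\mathbf p))^2\big]=2\sum_{x\ne y}p_x^2p_y^2\Pr[\mathcal E,\ x\sim y]\le16\tau^3=16\varepsilon^2.$$
So the probability that $\mathcal E$ holds and the third bound in (7) fails is at most $0.01$. ∎

Condition on an outcome of Round 1 that satisfies (7). Since $\varepsilon\le\tau\le1$, Lemma 2 applies with $\rho=200\tau$ and $c'=200c$. It shows that $|\hat d-\|\mu-w\|^2|\le\varepsilon$ with probability at least $0.99$.

In Step 6, $|f|\le\|w\|$ and $\mathbb Ef(X)=\langle\mu,w\rangle$. Each bit has mean
$$\frac{\mathbb Ef^\pm(X)}{\|w\|}\le\frac{\sum_vq_v|w_v|}{\|w\|}\le\|q\|.$$
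Flipping and debiasing adds exactly $e^\alpha/(e^\alpha-1)^2=1/A$ to its variance. Since $|\mu_v|\le q_v$, the bounds (7) give $\|w\|^2\lesssim c$. Each rescaled message therefore has variance at most
$$\|w\|^2(\|q\|+1/A)\lesssim c^{3/2}+c/A.$$
By Chebyshev's inequality, $|\hat f-\langle\mu,w\rangle|\le\varepsilon$ with probability at least $0.99$.

By (2), the output is within $43\varepsilon$ of $C(\mathbf p)$ with probability at least $0.95$. Every user speaks once, through an admissible channel. The number of users is $O(R(\tau))$, because $\tau H\le c^{3/2}+\tau/D$.

Finally, replace $\varepsilon$ by $\varepsilon/43$. This does not increase $\tau$, so it costs only a constant factor. Take the median of $O(\log\frac1\delta)$ parallel runs. ∎

## E Proof of Theorem 5

We keep the notation of Section B.2, with $K$ and $\rho$ to be chosen later. For $t\in[0,1/2]$, draw the coordinates of $\theta$ independently from the density
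$$\pi_t(x)=\tfrac12\big(1+t(3x^2-1)\big),\qquad x\in[-1,1].$$
This density is even and at least $1/4$. Let $P^t$ be the resulting law of $Y$, and let $\mathcal I(t)=\mathbb E[(\partial_t\log P^t(Y))^2]$ be its Fisher information.

**Proposition 1.** *For every interactive mechanism and every $t\in[0,1/2]$, we have $\mathcal I(t)\lesssim T$.*

### E.1 Two tools

The first tool is the classical second-moment identity for a divergence, stated on a cube. Call a smooth vector field $z$ on $[-1,1]^K$ *tangent* if $z_j=0$ whenever $|\theta_j|=1$.

**Lemma 7.** *Let $\nu\propto e^{-W}$ be a probability density on the closed cube, with $W$ smooth. For a tangent field $z$, put $\mathcal Dz=\langle z,\nabla W\rangle-\operatorname{div}z$. For every smooth $F$,*
$$\mathbb E_\nu[F\,\mathcal Dz]=\mathbb E_\nu\langle z,\nabla F\rangle,\qquad \mathbb E_\nu(\mathcal Dz)^2=\mathbb E_\nu\big[z^\top(\nabla^2W)z+\operatorname{tr}((\nabla z)^2)\big].$$
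*In particular, $\mathbb E_\nu\mathcal Dz=0$.*

*Proof.* The first identity is integration by parts, and tangency removes the boundary terms. Let $\tilde z_j=\sum_iz_i\partial_iz_j$. On a face $|\theta_j|=1$ we have $z_j=0$ and $\partial_iz_j=0$ for $i\ne j$, so $\tilde z$ is tangent. Differentiation gives
$$\langle z,\nabla\mathcal Dz\rangle=z^\top(\nabla^2W)z+\operatorname{tr}((\nabla z)^2)+\mathcal D\tilde z.$$
Apply the first identity with $F=\mathcal Dz$, and use $\mathbb E_\nu\mathcal D\tilde z=0$. ∎

The second tool limits how well a matrix computed from the transcript can align with $\theta$. For a scalar function $f$, write $f(\theta)$ for the vector $(f(\theta_j))_j$.

**Lemma 8.** *Let $G$ be a symmetric matrix determined by $(|\theta|,Y)$, with $0\preceq G\preceq I$. For bounded odd functions $f$ and $g$,*
$$\big|\mathbb E[f(\theta)^\top G\,g(\theta)]\big|\le\|f\|_\infty\|g\|_\infty\,(2\,\mathbb E\operatorname{tr}G+16T).$$

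*Proof.* By Cauchy–Schwarz and scaling, assume $f=g$ and $\|f\|_\infty\le1$. Since $f$ is odd, the quadratic form equals $\sigma^\top\Gamma\sigma$, where $\Gamma_{ij}=f(|\theta_i|)G_{ij}f(|\theta_j|)$. This matrix is determined by $(|\theta|,Y)$, and it satisfies $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le\operatorname{tr}G$.

Fix such a matrix. Let $\sigma'$ be a uniform sign vector and $\xi$ an independent standard Gaussian vector. Then
$$\mathbb Ee^{\sigma'^\top\Gamma\sigma'/4}=\mathbb Ee^{\langle\Gamma^{1/2}\xi,\sigma'\rangle/\sqrt2}\le\mathbb Ee^{\xi^\top\Gamma\xi/4}=\det(I-\Gamma/2)^{-1/2}\le e^{\operatorname{tr}\Gamma/2}.$$
The Donsker–Varadhan inequality states that $\mathbb E_P\Phi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\Phi$. Given $|\theta|$, apply it to the joint law of $(\sigma,Y)$ and the product of its marginals, with $\Phi=\sigma^\top\Gamma\sigma/4-\operatorname{tr}\Gamma/2$. This gives $\mathbb E\Phi\le I(\sigma;Y\mid|\theta|)$, which is at most $4T$ by Lemma 4. ∎

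### E.2 Proof of Proposition 1

*The prior.* Fix $t$, and define functions on $[-1,1]$ by
$$s=\partial_t\log\pi_t,\qquad\psi=-(\log\pi_t)',\qquad g(x)=\frac{x}{2\pi_t(x)},\qquad v(x)=(1-x^2)g(x).$$
These functions and their first derivatives are bounded by absolute constants. The function $s$ is even, and $\psi,g,v$ are odd. Since $(\pi_tv)'=-\partial_t\pi_t$, we have $s=v\psi-v'$. As $v(\pm1)=0$, Lemma 7 in dimension one gives
$$\mathbb E_{\pi_t}s=0,\qquad\mathbb E_{\pi_t}s^2=\mathbb E_{\pi_t}[vs']=\mathbb E_{\pi_t}[\psi'v^2+v'^2].$$
Put $F(\theta)=\sum_js(\theta_j)$ and $h=-2vs'+\psi'v^2+v'^2$. It follows that, under the prior,
$$\mathbb E\Big[F^2+\sum_jh(\theta_j)\Big]=0.\tag{9}$$

*The posterior.* Fix a transcript $y$, and let $a_i$ be the vector from Section B.2 associated with the $i$th channel and message. The posterior is
$$\nu(\theta)\propto e^{-W(\theta)}=\prod_j\pi_t(\theta_j)\prod_i(1+\langle a_i,\theta\rangle),$$
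and $\partial_t\log P^t(y)=\mathbb E_\nu F$. Let $M=4\sum_ia_ia_i^\top$, which depends only on $y$. By (6), each factor $1+\langle a_i,\theta\rangle$ lies in $[1/2,3/2]$, so
$$\nabla^2W\preceq\operatorname{diag}(\psi'(\theta_j))+M,\qquad\mathbb E\operatorname{tr}M\le6T.\tag{10}$$
For any tangent field $z$, Lemma 7 now yields
$$(\mathbb E_\nu F)^2\le\mathbb E_\nu(F-\mathcal Dz)^2\le\mathbb E_\nu\Big[F^2+\sum_j\big(-2z_js'(\theta_j)+\psi'(\theta_j)z_j^2\big)+z^\top Mz+\operatorname{tr}((\nabla z)^2)\Big].\tag{11}$$

*The vector field.* We damp $v(\theta)$ in the directions that the mechanism has measured. Define
$$\Lambda=\operatorname{diag}(1-\theta_j^2),\qquad G=I-(I+\Lambda M\Lambda)^{-1},\qquad u=G\,g(\theta),$$
$$z=\Lambda(I-G)g(\theta)=v(\theta)-\Lambda u.$$
The field $z$ is smooth and tangent. The matrix $G$ is determined by $(|\theta|,y)$, and it satisfies $0\preceq G\preceq I$ and $\operatorname{tr}G\le\operatorname{tr}(\Lambda M\Lambda)\le\operatorname{tr}M$.

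From $\Lambda M\Lambda(I-G)=G$ we get $\Lambda Mz=u$. Hence
$$z^\top Mz=g(\theta)^\top(I-G)G\,g(\theta)\le g(\theta)^\top G\,g(\theta),\qquad\|u\|^2\le g(\theta)^\top G\,g(\theta).\tag{12}$$

We also have $(I+\Lambda^2M)z=v(\theta)$. Differentiating in $\theta_j$ and using $\Lambda Mz=u$ gives
$$(I+\Lambda^2M)\,\partial_jz=(v'(\theta_j)+4\theta_ju_j)\,e_j.$$
Let $E=\operatorname{diag}(v'(\theta_j)+4\theta_ju_j)$. In the interior of the cube, $(I+\Lambda^2M)^{-1}=\Lambda(I-G)\Lambda^{-1}$. Diagonal matrices commute, so $\nabla z=\Lambda(I-G)E\Lambda^{-1}$. Therefore
$$\operatorname{tr}((\nabla z)^2)=\operatorname{tr}\big(((I-G)E)^2\big)\le\|(I-G)E\|_{\rm F}^2\le\sum_j(v'(\theta_j)+4\theta_ju_j)^2.\tag{13}$$

*Cancellation.* Substitute $z_j=v(\theta_j)-(1-\theta_j^2)u_j$ and (13) into (11), and collect powers of $u_j$. The term without $u_j$ is $h(\theta_j)$. The coefficient of $u_j$ is $f(\theta_j)$, where
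$$f(x)=2(1-x^2)\big(s'(x)-v(x)\psi'(x)\big)+8xv'(x)$$
is bounded and odd. The coefficient of $u_j^2$ is $(1-\theta_j^2)^2\psi'(\theta_j)+16\theta_j^2$, which is bounded. Using (12),
$$(\mathbb E_\nu F)^2\le\mathbb E_\nu\Big[F^2+\sum_jh(\theta_j)+f(\theta)^\top G\,g(\theta)+\kappa\,g(\theta)^\top G\,g(\theta)\Big].$$
Average over $y\sim P^t$. The first two terms cancel by (9). The last two are $O(T)$ by Lemma 8 and (10). ∎

### E.3 Completing the proof

Suppose first that $\tau<720\varepsilon$, so that $\tau/(D\varepsilon^2)\lesssim1/(D\varepsilon)$. If $D\ge1$, then $1/(D\varepsilon)\le1/(\sqrt D\varepsilon)$. If $D<1$, then $D=A$ and $1/(D\varepsilon)\le c/(A\varepsilon^2)$. In both cases Theorem 2 gives the claim.

Otherwise, set
$$K=\max\Big\{\Big\lceil\frac1c\Big\rceil,\Big\lceil\frac{\tau^2}{4\varepsilon^2}\Big\rceil\Big\},\qquad\rho=\frac\tau8,\qquad t_*=\frac{45\varepsilon}\rho\le\frac12.$$
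The inequalities $c\ge4/k$ and $\tau^2\le k\varepsilon^2$ give $K\le k/2$. The inequalities $\tau\le c$ and $\tau^3\le\varepsilon^2$ give $K\le2/\tau$, so $K\rho\le1/4$. Thus (4) holds.

Under $\pi_t$ we have $\mathbb E\theta_j^2=\frac13+\frac{4t}{15}$. By (5), the means of $C(\mathbf p_\theta)$ at $t=0$ and $t=t_*$ differ by $2\rho t_*/15=6\varepsilon$. Under either prior, the variance is at most $\rho^2/(16K)\le\varepsilon^2/256$.

Comparing an accurate estimate with the midpoint of the two means therefore gives a test whose error probabilities are both at most $\frac13+\frac1{256}$. So the two transcript laws are at total variation distance at least $1/4$. On the other hand, for each value of the public randomness, Proposition 1 gives
$$d_{\rm TV}(P^0,P^{t_*})\le\frac12\int_0^{t_*}\sqrt{\mathcal I(t)}\,dt\lesssim t_*\sqrt{n\rho D}\lesssim\varepsilon\sqrt{nD/\tau}.$$
Hence $n\gtrsim\tau/(D\varepsilon^2)$. ∎

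## F Proof of Theorem 6

Each user takes part in one stage and uses an admissible channel. By Theorem 1 and a union bound, with probability at least $1-\delta$ the error at every stage $j$ is at most
$$\frac{\varepsilon_j}{8c_j}\max\{c_j,C(\mathbf p)\}.$$
Assume this event holds. If $C(\mathbf p)=c_0$, each error is at most $\varepsilon_j/8$, and the test never rejects.

Otherwise, let $j$ be the first stage with $\varepsilon_j\le\varepsilon$. Then $\varepsilon\le2\varepsilon_j$, so $C(\mathbf p)\le c_0+\varepsilon\le3c_j$. The error at this stage is at most $3\varepsilon_j/8$. The estimate is then at least $5\varepsilon_j/8$ away from $c_0$, so the test has rejected by stage $j$.

Stage $i$ uses $O\big(r_i\log(2i^2/\delta)\big)$ users, where
$$r_i=\frac{c_i^{3/2}}{\varepsilon_i^2}+\frac{c_i}{D\varepsilon_i^2}+\frac1{\sqrt D\,\varepsilon_i}.$$
Since $c_{i+1}\ge c_i/2$, we have $r_{i+1}\ge\sqrt2\,r_i$. The total through stage $j$ is therefore $O(r_j\log(2j^2/\delta))$. Finally, $c_j\le\bar c$, $\varepsilon_j\ge\varepsilon/2$ and $j\le\log_2(2/\varepsilon)$, which gives the stated bound. ∎
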